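# Exact Convergence Rates for Generalized Spatially Varying Coefficient Models on Domains With Rough Boundaries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how the boundary of the spatial domain affects the penalized spline estimator of Kim and Wang (2020). The triangulated domain may change with the sample size and may approach a fractal. We consider $C^r$ splines of degree $d\ge 3r+2$, $r\ge1$, on quasi-uniform triangulations, and coefficient functions with three bounded derivatives. Under design, moment and bandwidth conditions, we prove almost sure $L_2$ and uniform error bounds. The boundary enters the $L_2$ rate only through the area of a boundary layer. For the light penalties considered by Kim and Wang, no regularity of the boundary is needed beyond that of the triangulation. Their penalty term $\lambda N^2/n$ becomes $\lambda(NN_\partial)^{1/2}/n$, where $N$ counts triangles and $N_\partial$ counts boundary edges. Heavier penalties of comparable sizes are covered under a twisted cone condition, which cannot be omitted. A matching almost sure $L_2$ lower bound holds under nondegeneracy conditions, chiefly that a coefficient function has a definite Hessian along a fixed fraction of the boundary, on boundary curves whose diameter is at least of the order of the bandwidth. In that case the Minkowski dimension of the boundary determines the largest penalty compatible with the optimal rate.

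**KEYWORDS:** Bivariate penalized spline; Boundary bias; Minkowski dimension; Quasi-likelihood; Triangulation

## 1. Introduction

Varying coefficient models (Hastie and Tibshirani 1993) let the effect of a covariate depend on an index, which in spatial problems is a location. Let $Y$ be a response, $X=(X_0,\ldots,X_p)^\top$ a covariate vector, and $S$ a site in the plane. The generalized spatially varying coefficient model (GSVCM) of Kim and Wang (2020) specifies, for a known link $g$,

$$g\{E(Y\mid X=x,S=s)\}=x^\top\beta(s)=\sum_{k=0}^p x_k\beta_k(s).\tag{1}$$

Kim and Wang estimate $\beta$ by bivariate penalized splines over a triangulation of a domain $\Omega$. Write $h$ for the mesh size, $d$ for the degree, and $\tau=\lambda_{\max}/n$ for the largest normalized penalty parameter. Under conditions that include $\tau=o(h^4)$, their Theorem 1 states that

$$\|\widehat\beta-\beta\|_{L_2}=O_{\rm a.s.}\left\{h^{-1}(\log n/n)^{1/2}+h^{d+1}+\tau h^{-4}\right\}.\tag{2}$$

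The method is meant for complex domains, but (2) treats the domain as fixed and does not show what its complexity costs. A coastline reveals more detail as the mesh is refined, so the triangulated polygons need not be uniformly Lipschitz or have bounded perimeter.

Sharper bounds are known in related settings. For least squares, Lai and Wang (2013) obtain a penalty term of order $\tau h^{-3}$. The closest general result is that of Huang and Su (2021), which covers concave likelihoods and both the light and heavy penalty regimes of Claeskens, Krivobokova, and Opsomer (2009). Put $b=\max(h,\tau^{1/4})$. For one smooth function on a fixed domain, their rate in probability is $(nb^2)^{-1/2}+h^{d+1}+\tau^{1/2}$, provided that this quantity is $o(h)$. Later work on GSVCMs treats local signal detection (Zhang et al. 2024) and distributed estimation (Yu, Wang, and Wang 2025). Pyeon, Lim, and Jeong (2026) give adaptive Bayesian rates on a fixed polygon.

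That the boundary can dominate the bias of a smoothing spline was shown in one dimension by Rice and Rosenblatt (1983). That the volume of a boundary layer governs diffusion near a fractal boundary is known from heat content estimates (van den Berg 1994). We know of no corresponding result for penalized splines on rough domains.

Let $A(t)$ be the area of the part of $\Omega$ within distance $t$ of its boundary, and let $\alpha_2$ be the $L_2$ distance from $\beta$ to the spline space. The rate studied in this article is

$$R_n=\frac1{\sqrt n\,b}+\alpha_2+\frac{\tau}{b^2}A(b)^{1/2}.\tag{3}$$

Under the assumptions of Section 2.3, which include $r\ge1$, $d\ge3r+2$ and quasi-uniformity, we make three contributions. First, we bound the $L_2$ error almost surely by a constant times $R_n+(\log n/n)^{1/2}$, and we also bound the uniform error. For $\tau=O(h^4)$ the constants are free of the shape of the domain. For larger $\tau$ they depend on it only through a twisted cone constant. With sub-exponential errors, the sample size requirement is only $nb^2/\log n\to\infty$. The last term in (3) is $O(\tau^{1/2})$, and on a fixed polygon it is $o(\tau^{1/2})$ and of order $\tau b^{-3/2}$.

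Second, under a nondegeneracy condition at the boundary, and when $b^2\log n\to0$, we show that $R_n$ is the exact almost sure order of the error. This holds for each such $\beta$, and not only in the worst case.

Third, we derive from this exact order how the Minkowski dimension of the boundary limits the choice of the penalty.

Section 2 describes the estimator and states the theorems. Section 3 gives their consequences for tuning, Section 4 gives two examples, and Section 5 concludes. All proofs are in the supplementary materials at the end of the article.

## 2. Methodology

### 2.1. Bivariate Splines Over a Triangulation

A *triangulated domain* is the interior $\Omega$ of the union of a triangulation $\triangle$ with $N$ triangles. We require $\Omega$ to be connected and $\partial\Omega$ to consist of disjoint simple closed polygons. The number of holes and the width of the gaps are unrestricted. Let $h=|\triangle|$ be the longest edge, $\rho_\triangle$ the smallest inradius, and $N_\partial$ the number of boundary edges. Define

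$$\delta(s)={\rm dist}(s,\partial\Omega),\qquad \Omega_t=\{s\in\Omega:\delta(s)<t\},\qquad A(t)=|\Omega_t|.$$

Let $\mathbb S_d^r(\triangle)$ be the space of $C^r$ piecewise polynomials of degree at most $d$, and put $\mathbb S=\{\mathbb S_d^r(\triangle)\}^{p+1}$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L_2$ and supremum norms on $\Omega$. The distances from $\beta$ to $\mathbb S$ in these norms are $\alpha_2$ and $\alpha_\infty$.

### 2.2. Penalized Quasi-Likelihood Estimation

The data are $n$ independent copies of $(Y,X,S)$. Sites may fall in a region larger than $\Omega$, in which case only those in $\Omega$ are used. For a variance function $V$, the quasi-likelihood satisfies $\partial\ell_Q(\mu,y)/\partial\mu=(y-\mu)/\{\sigma^2V(\mu)\}$. Let $\mathcal E(f,v)=\int_\Omega\nabla^2f:\nabla^2v$, where the colon is the entrywise inner product. The estimator $\widehat\beta$ maximizes

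$$\sum_{i:S_i\in\Omega}\ell_Q\left[g^{-1}\{X_i^\top v(S_i)\},Y_i\right]-\frac12\sum_{k=0}^p\lambda_k\mathcal E(v_k,v_k)\tag{4}$$

over $v\in\mathbb S$, where $\lambda_k\ge0$. Put $\tau_k=\lambda_k/n$ and $\tau=\max_k\tau_k$. We call $b=\max(h,\tau^{1/4})$ the bandwidth.

### 2.3. Asymptotic Results

Let $\eta^0=X^\top\beta(S)$ and $\varepsilon=Y-g^{-1}(\eta^0)$. Put $\rho_1=(g^{-1})'/\{\sigma^2V(g^{-1})\}$ and $\rho_2=(g^{-1})'\rho_1$. The first two derivatives of $\ell_Q\{g^{-1}(\eta),y\}$ in $\eta$ are

$$q_1(\eta,y)=\{y-g^{-1}(\eta)\}\rho_1(\eta),\qquad q_2(\eta,y)=\{y-g^{-1}(\eta)\}\rho_1'(\eta)-\rho_2(\eta).$$

The domain, triangulation and penalties are deterministic and may depend on $n$. So may $\beta$ and the law of the data, except under (C4)(b). The quantities $p,d,r,g,V,\sigma^2$ are fixed. The positive constants $c,C,\kappa$ in the assumptions do not depend on $n$, and all later constants depend only on these fixed quantities and on the constants in the assumptions.

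**(C1)** $\beta_k\in W^{3,\infty}(\Omega)$ and $\|\nabla^j\beta_k\|_\infty\le C$ for $0\le j\le3$ and all $k$.

**(C2)** $|\Omega|\ge c$, and on $\Omega$ the site $S$ has a density $f_S$ with values in $[c,C]$.

**(C3)** The functions $g^{-1}$ and $\rho_1$ are continuously differentiable on $\mathbb R$, and $\rho_2>0$. Moreover, $q_2(\eta,y)\le0$ for all $\eta$ and all $y$ in the range of $Y$.

**(C4)** $E(\varepsilon\mid X,S)=0$, and one of the following holds.

(a) $E(e^{c|\varepsilon|}\mid X,S)\le C$. In this case put $M_n=1$.

(b) $E(|\varepsilon|^\nu\mid X,S)\le C$ for some fixed $\nu>2$, and the samples are initial segments of one iid sequence. In this case put $M_n=n^{1/\nu}$.

**(C5)** $|X|\le C$, and the eigenvalues of $E(XX^\top\mid S=s)$ are at least $c$ for $s\in\Omega$.

**(C6)** $r\ge1$, $d\ge3r+2$, $\rho_\triangle\ge ch$, and $N\le n^C$.

**(C7)** $b\to0$, $M_n\log n/(nb^2)\to0$, and $\tau\le C(h^4+\min_k\tau_k)$.

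**(C8)** For some $\kappa\in(0,1]$, every $s\in\Omega$ has a 1-Lipschitz path $\gamma:[0,b]\to\Omega$ with $\gamma(0)=s$ and $\delta\{\gamma(t)\}\ge\kappa t$.

Assumption (C1) involves derivatives inside $\Omega$ only, so $\beta$ may take very different values on the two sides of an arbitrarily narrow gap. Assumption (C3) puts no global bounds on $\rho_2$. It covers logistic regression and log-linear Poisson and negative binomial regression. Assumption (C4)(a) holds in an exponential dispersion family whose canonical parameter stays in a compact subset of the interior of its range. With only polynomial moments, (C7) asks more of the mesh than Kim and Wang do. They state no restriction on $d$, but the approximation order $h^{d+1}$ in (2) can fail when $d<3r+2$ (de Boor and Jia 1993).

Assumption (C8) is a twisted cone, or John, condition up to scale $b$. **If $\tau\le Ch^4$, then (C8) and the last part of (C7) hold automatically.** Indeed, if $s$ lies in a triangle with incenter $s'$, the path $\gamma(t)=s+(t/b)(s'-s)$ satisfies $\delta\{\gamma(t)\}\ge t\rho_\triangle/b$.

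Our first theorem gives the upper bounds. Put $e_n=\{\log n/(nb^2)\}^{1/2}+M_n\log n/(nb^2)$.

**Theorem 1.** *Under (C1)–(C8), almost surely for all large $n$, (4) has a unique maximizer, and*

$$\|\widehat\beta-\beta\|\le C\left\{R_n+(\log n/n)^{1/2}\right\},\qquad \|\widehat\beta-\beta\|_\infty\le C\left(e_n+\alpha_\infty+\tau b^{-2}\right).$$

By Lemma 3 below, $\alpha_2$ and $\alpha_\infty$ are $O(h^3)$, and they are $O(h^{d+1})$ if $\|\nabla^{d+1}\beta\|_\infty\le C$. The term $(\log n/n)^{1/2}$ is absorbed by $R_n$ whenever $b^2\log n$ is bounded.

A lower bound needs some curvature, because affine functions are not penalized.

**(C9)** There are an index $k$ with $\tau_k\ge c\tau$ and a set $\Gamma\subset\partial\Omega$ such that $|\{s\in\Omega:{\rm dist}(s,\Gamma)<b\}|\ge cA(b)$. Each $z\in\Gamma$ satisfies $\det\nabla^2\beta_k(z)\ge c$ and lies on a boundary curve of diameter at least $\kappa b$.

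For a suitably small $\kappa$, the diameter requirement is automatic if $\tau\le Ch^4$ or if $\Omega$ is simply connected.

**Theorem 2.** *Suppose that (C1)–(C9) hold, that ${\rm var}(Y\mid X,S)\ge c$, and that $b^2\log n\to0$. Then, almost surely for all large $n$,*

$$cR_n\le\|\widehat\beta-\beta\|\le CR_n.$$

## 3. Smoothing Parameter and Triangulation Choices

For light penalties, the rate can be read from the triangulation.

**Corollary 1.** *Suppose that (C1)–(C7) hold and $\tau\le Ch^4$. On every triangulated domain, Theorem 1 holds with*

$$R_n\asymp(N/n)^{1/2}+\alpha_2+\frac{\lambda_{\max}}n(NN_\partial)^{1/2}.$$

The last term of (2) is of order $\lambda_{\max}N^2/n$. Corollary 1 reduces it by a factor of order at least $N$ on every domain, and of order $N^{5/4}$ on a fixed polygon.

We say that the boundary has Minkowski dimension $D\in[1,2]$ at scale $b$ if $A(b)\asymp b^{2-D}$.

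**Corollary 2.** *Suppose that the assumptions of Theorem 2 hold and $A(b)\asymp b^{2-D}$.*

*(i) Let $\|\nabla^{d+1}\beta\|_\infty\le C$ and $h\asymp n^{-1/(2d+4)}$. Then $\|\widehat\beta-\beta\|=O_{\rm a.s.}\{n^{-(d+1)/(2d+4)}\}$ if and only if $\lambda_{\max}=O(n^{1/2}h^{D/2})$.*

*(ii) Let $\tau\ge h^4$. Then, almost surely, $\|\widehat\beta-\beta\|\asymp(nb^2)^{-1/2}+b^{3-D/2}$. The smallest order of this expression is $n^{-(6-D)/(16-2D)}$, reached when $\lambda_{\max}\asymp n^{(4-D)/(8-D)}$.*

The rate in (i) is the optimal rate of Stone (1982), and the condition there is equivalent to $\tau=O(h^{d+2+D/2})$. For their penalty terms to be of that order, (2) needs $\tau=O(h^{d+5})$ and the bound of Huang and Su needs $\tau=O(h^{2d+2})$. In (ii) the best rate moves from $n^{-5/14}$ at $D=1$ to $n^{-1/3}$ at $D=2$, however smooth $\beta$ is.

## 4. Examples

**Example 1 (Koch snowflake).** Let the sites be uniform on the Koch snowflake built on a unit triangle. Let $\Omega$ be the $j$th polygon of the construction, divided into lattice triangles of side $h=3^{-j}$.

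A lattice triangle of side $3^{-i}$ in the $i$th polygon either lies in a lattice triangle of the previous polygon or is attached to one along an edge. Their centers are joined by a path of length $O(3^{-i})$ that stays at distance at least $c3^{-i}$ from the boundary. Concatenating these paths gives (C8) for all $b\le1$, uniformly in $j$.

For $i\le j$, the $3\cdot4^i$ vertices of the $i$th polygon lie on $\partial\Omega$ and are $3^{-i}$-separated. Every point of $\partial\Omega$ is within $O(3^{-i})$ of one of them. Together with Lemma 1(iii) below, this gives $A(b)\asymp b^{2-D}$ with $D=\log4/\log3$. If the penalties are equal and $\beta_0(s)=|s|^2$, then (C9) holds with $\Gamma=\partial\Omega$.

**Example 2 (The cone condition cannot be omitted).** Let $\Omega=(0,n^2)\times(0,n^{-2})$, divided into halved squares. Take $p=0$, $X_0=1$, uniform sites, Gaussian errors with the identity link, and $\tau=n^{-2/3}$. Let $\beta_0(s)=\sum_j\pm\chi(s_1-j)$, where $\chi\ne0$ is smooth and supported in $(0,1)$.

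Assumptions (C1)–(C7) hold for every choice of signs, and $R_n\to0$. However, at most $n$ of the $n^2$ bumps contain a site. If the signs are independent and symmetric, the data carry no information on the remaining ones. Hence no estimator is $L_2$-consistent for all sequences of signs.

## 5. Conclusion

Under the stated assumptions, the effect of a complex boundary on the $L_2$ rate is described by the single quantity $A(b)$. For light penalties this amounts to counting boundary edges. Three cases remain outside our results: splines with $r=0$ or $d<3r+2$, penalties chosen from the data, and heavy penalties on domains with long channels much narrower than the bandwidth. Example 2 shows that the last case requires a different rate.

## Supplementary Materials

The proof of Theorem 1 rests on an equivalent kernel that decays exponentially, uniformly over domains. The proof of Theorem 2 uses test functions that detect the boundary without referring to a normal direction at scale $b$.

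Let $B(s,t)$ denote an open disc, and let $U^t$ be the open $t$-neighborhood of a set $U$. Write $\|\cdot\|_U$ for the $L_2(U\cap\Omega)$ norm, and put

$$[v]_{t,U}^2=\|v\|_U^2+t^4\|\nabla^2v\|_U^2.$$

By (C2), $|\Omega|\asymp1$. Markov's inequality refers to the inverse inequality for polynomials on a triangle. Assumptions (C1)–(C8) are in force throughout.

### S.1. Geometric Lemmas

The first lemma uses the classical chain of balls argument; see Hajłasz and Koskela (2000).

**Lemma 1.** *Let $v\in\mathbb S_d^r(\triangle)$, $0<t\le b$ and $s\in\overline\Omega$. Then:*

*(i) $t\|\nabla v\|_U\le C[v]_{t,U^{2t}}$ for every measurable $U$;*

*(ii) $|v(s)|\le Cb^{-1}[v]_{b,B(s,4b)}$;*

*(iii) $|\Omega\cap B(s,b)|\ge cb^2$, and hence $A(b)\ge cb^2$;*

*(iv) $A(t)\le C(t/b)^{2\iota}A(b)$ for a constant $\iota\in(0,1]$.*

*Proof.* By continuity we may take $s\in\Omega$. Let $\gamma$ be its path. Put $t_j=t(1-\kappa/4)^j$ and $B_j=B(\gamma(t_j),\kappa t_j/2)$. Then $B_j\subset\Omega\cap B(s,2t_j)$, and $B_j\cap B_{j+1}$ contains a disc of radius $\kappa t_j/4$.

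Let $F(x)=t^{-1}|x|^{-1}1\{|x|<2t\}$, and extend integrands by zero outside $\Omega$. For locally Lipschitz $f$, telescoping the means over the $B_j$ and applying Poincaré's inequality on discs gives

$$|f(s)|\le Ct^{-2}\int_{B_0}|f|+C\sum_jt_j^{-1}\int_{B_j}|\nabla f|\le Ct^{-2}\int_{B_0}|f|+Ct\,(F*|\nabla f|)(s).\tag{S.1}$$

The second step uses $\sum_{j:2t_j>|y-s|}t_j^{-1}\le C/|y-s|$.

Put $w=|v|+t^2|\nabla^2v|$. Interpolation on a disc gives $t\int_{B_0}|\nabla v|\le C\int_{B_0}w$. Applying (S.1) to the first derivatives of $v$ therefore yields $t|\nabla v|\le CF*w$. Since $\|F\|_{L_1}=4\pi$, Young's inequality proves (i).

Applying (S.1) to $v$ now yields $|v(s)|\le Ct^{-2}\int_{B_0}w+C(F*F*w)(s)$. Since $\|F*F\|_{L_2}\le\|F\|_{L_{4/3}}^2\le C/t$, the Cauchy–Schwarz inequality proves (ii).

For (iii), note that $B(\gamma(b/2),\kappa b/2)\subset\Omega\cap B(s,b)$.

For (iv), let $s\in\Omega_{\kappa t/8}$. The disc $B(\gamma(t/4),\kappa t/8)$ lies in $B(s,t)\cap(\Omega_t\setminus\Omega_{\kappa t/8})$. Integrating the area of this intersection over $s$ and using Fubini's theorem gives

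$$(\kappa/8)^2A(\kappa t/8)\le A(t)-A(\kappa t/8).$$

Iteration proves (iv). ∎

**Lemma 2.** *For $f\in W^{3,\infty}(\Omega)$, $v\in\mathbb S_d^r(\triangle)$ and $0<t\le b$,*

$$|\mathcal E(f,v)|\le C\left(\|\nabla^2f\|_{\Omega_t}+t\|\nabla^3f\|\right)\left(\|\nabla^2v\|+t^{-2}\|v\|\right).$$

*Proof.* The function $\chi=\min\{1,(2\delta/t-1)_+\}$ has compact support in $\Omega$, equals one on $\Omega\setminus\Omega_t$, and satisfies $|\nabla\chi|\le2/t$. Integration by parts gives

$$\mathcal E(f,v)=\int_\Omega(1-\chi)\nabla^2f:\nabla^2v-\int_\Omega{\rm div}(\chi\nabla^2f)\cdot\nabla v.$$

The two terms are bounded by $\|\nabla^2f\|_{\Omega_t}\|\nabla^2v\|$ and $C(t^{-1}\|\nabla^2f\|_{\Omega_t}+\|\nabla^3f\|)\|\nabla v\|$. Apply Lemma 1(i). ∎

### S.2. A Local Projection and the Equivalent Kernel

We use the following theorem of Davydov and Schumaker (2002). For $d\ge3r+2$, the space $\mathbb S_d^r(\triangle)$ has a stable local basis $\{\mathsf B_i\}$ dual to a minimal determining set. Thus the coefficient of $\mathsf B_i$ in a spline is one of that spline's Bernstein coefficients on a triangle $T_i$, with distinct domain points for distinct $i$. Moreover, $\|\mathsf B_i\|_\infty\le C$, and $\mathsf B_i$ is supported within a bounded number of layers of triangles around $T_i$. The constants depend only on $d$ and the smallest angle of $\triangle$.

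**Lemma 3.** *There are a linear projection $\Pi$ onto $\mathbb S_d^r(\triangle)$ and a constant $L$ with the following properties. For each triangle $T$, the restriction $(\Pi f)|_T$ depends only on the restriction of $f$ to a union of triangles $\omega_T\supset T$ of diameter less than $Lh$. For $q\in\{2,\infty\}$, $0\le j\le l\le d+1$ and $f\in W^{l,q}(\Omega)$,*

$$\|\nabla^j(f-\Pi f)\|_{L_q(T)}\le Ch^{l-j}\|\nabla^lf\|_{L_q(\omega_T)}.$$

*Proof.* Give $\mathsf B_i$ the corresponding Bernstein coefficient of the $L_2(T_i)$ projection of $f$ onto polynomials of degree $d$. This defines a projection $\Pi$ with $\|\Pi f\|_{L_q(T)}\le C\|f\|_{L_q(\omega_T)}$, where $\omega_T$ consists of a fixed number of layers around $T$.

The boundary curves are simple and disjoint, so the boundedly many triangles of $\omega_T$ are connected through edges. Comparing means across shared edges gives Poincaré's inequality on $\omega_T$ with constant $Ch$. Choose a polynomial $f_0$ of degree less than $l$ such that all derivatives of $f-f_0$ of order less than $l$ have mean zero on $\omega_T$, with $f_0=0$ if $l=0$. Repeated use of Poincaré's inequality gives

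$$\|\nabla^j(f-f_0)\|_{L_q(\omega_T)}\le Ch^{l-j}\|\nabla^lf\|_{L_q(\omega_T)}.$$

Now write $f-\Pi f=(f-f_0)-\Pi(f-f_0)$ and use Markov's inequality. ∎

The patches $\omega_T$ have bounded overlap, so $\Pi$ is bounded in $L_2$ and $L_\infty$. Hence $\beta^*=\Pi\beta$ satisfies

$$\|\beta^*-\beta\|\le C\alpha_2,\qquad\|\beta^*-\beta\|_\infty\le C\alpha_\infty\le Ch^3,\qquad\|\nabla^2(\beta^*-\beta)\|_\infty\le Ch.\tag{S.2}$$

Call a smooth $\chi$ a *cutoff* if $|\nabla^j\chi|\le Cb^{-j}$ for $0\le j\le2$. Lemmas 1(i) and 3 show that, for a cutoff $\chi$ and a spline $v$,

$$[\Pi(\chi v)]_{b,U}\le C[v]_{b,U^{(L+2)b}}.\tag{S.3}$$

Let $P_n$ and $P$ denote empirical and population means, with all summands set to zero when $S\notin\Omega$. Put $H=-q_2(\eta^0,Y)XX^\top$ and $\mathcal E_\tau(u,v)=\sum_k\tau_k\mathcal E(u_k,v_k)$. On $\mathbb S$ define

$$a(u,v)=P\{u(S)^\top Hv(S)\}+\mathcal E_\tau(u,v),\qquad\|v\|_a^2=a(v,v).$$

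The first term equals $\int_\Omega u^\top\Sigma v$, where $\Sigma(s)=f_S(s)E\{\rho_2(\eta^0)XX^\top\mid S=s\}$ has eigenvalues in $[c,C]$. By (C7), $\tau_k\le b^4\le C(h^4+\tau_k)$. Markov's inequality therefore shows that each triangle $T$ contributes to $a(v,v)$ an amount comparable to $[v]_{b,T}^2$. In particular, $\|v\|_a\asymp[v]_{b,\Omega}$.

Let $\{\phi_i\}$ be an $a$-orthonormal basis of $\mathbb S$ that is also orthogonal in $L_2$. The kernel $K(s,y)=\sum_i\phi_i(s)\phi_i(y)^\top$ satisfies $a(K(\cdot,y)x,v)=x^\top v(y)$. We prove its decay by a cutoff iteration of the kind used in finite element theory; see, for example, Målqvist and Peterseim (2014).

**Lemma 4.** *There is a constant $c_0>0$ such that, for all $s,y\in\overline\Omega$ and unit vectors $x$,*

$$\|K(\cdot,y)x\|_a\le Cb^{-1},\qquad|K(s,y)|\le Cb^{-2}e^{-2c_0|s-y|/b},\qquad\int_\Omega|\nabla_s^2K(s,y)|\,ds\le Cb^{-2}.$$

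*In addition, $\int_\Omega\int_\Omega|K|^2\ge cb^{-2}$.*

*Proof.* Put $G=K(\cdot,y)x$. By Lemma 1(ii), $\|G\|_a^2=x^\top G(y)\le Cb^{-1}\|G\|_a$, which is the first bound.

Let $B_j=B(y,j(L+2)b)$ and $I_j=[G]_{b,B_j^c}^2$ for $j\ge0$. Take a cutoff $\chi$ equal to zero on $B_{j+2}$ and to one outside $B_{j+3}$. The spline $v=\Pi(\chi G)$ vanishes on $B_{j+1}$ and equals $G$ outside $B_{j+4}$. Thus $a(G,v)=x^\top v(y)=0$.

Every triangle that meets $B_{j+5}^c$ lies in $B_{j+4}^c$, so $B_{j+4}^c$ contributes at least $cI_{j+5}$ to $a(G,v)$. By (S.3), the annulus $B_{j+4}\setminus B_{j+1}$ contributes at most $C(I_j-I_{j+5})$ in absolute value. Hence $I_{j+5}\le\{C/(C+c)\}I_j$, and so $I_j\le Cb^{-2}e^{-cj}$.

Lemma 1(ii) now gives the second bound. Applying the Cauchy–Schwarz inequality on each annulus gives

$$\int_\Omega|\nabla^2G|\le C\sum_j(j+1)b\cdot b^{-2}I_j^{1/2}\le Cb^{-2}.$$

For the last claim, take a maximal $(4L+4)b$-separated set $\{y_j\}$ in $\Omega$. It has at least $cb^{-2}$ points. Let $\chi_j$ be a cutoff equal to one on $B(y_j,(L+1)b)$ and to zero outside $B(y_j,(L+2)b)$. The splines $\Pi\chi_j$ vanish outside the disjoint discs $B(y_j,(2L+2)b)$, and they equal one on $\Omega\cap B(y_j,b)$. By (S.3) and Lemma 1(iii), $[\Pi\chi_j]_{b,\Omega}\le Cb\le C\|\Pi\chi_j\|$.

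Thus $\|v\|_a\le C\|v\|$ on a subspace of dimension at least $cb^{-2}$. By the min–max principle, that many $\phi_i$ satisfy $\|\phi_i\|\ge c$. Finally, $\iint|K|^2=\sum_i\|\phi_i\|^4$ in the Frobenius norm. ∎

### S.3. Proof of Theorem 1

Put $q^*=q_1\{X^\top\beta^*(S),Y\}$ and $\xi=K(\cdot,S)Xq^*$. Define a random element $Z$ and a deterministic element $m$ of $\mathbb S$ by

$$Z=(P_n-P)\xi,\qquad a(m,v)=P\{q^*X^\top v(S)\}-\mathcal E_\tau(\beta^*,v)\quad(v\in\mathbb S).$$

By (C3), $|q^*|+|H|\le C(1+|\varepsilon|)$ and $|E(q^*\mid X,S)|\le C|\beta^*(S)-\beta(S)|$. Consequently,

$$|a(m,v)+\mathcal E_\tau(\beta^*,v)|\le C\int_\Omega|\beta^*-\beta|\,|v|.\tag{S.4}$$

**Lemma 5.** *We have $\|m\|_a\le C\{\alpha_2+\tau b^{-2}A(b)^{1/2}\}$ and $\|m\|_\infty\le C(\alpha_\infty+\tau b^{-2})$.*

*Proof.* Lemma 2 with $f=\beta_k$ and $t=b$, together with (S.2), gives

$$|\mathcal E_\tau(\beta^*,v)|\le C\tau\{A(b)^{1/2}+b+h\}b^{-2}\|v\|_a.$$

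By Lemma 1(iii), $h\le b\le CA(b)^{1/2}$. Taking $v=m$ in (S.4) proves the first bound. For the second, take $v=K(\cdot,y)x$ in (S.4), and use Lemma 4 and $\|\nabla^2\beta^*\|_\infty\le C$. ∎

Put $\varphi(s)=b^{-2}e^{-c_0|s|/b}$.

**Lemma 6.** *Almost surely for all large $n$, the following hold for all $s,y\in\overline\Omega$:*

$$(P_n+P)\{\varphi(s-S)(1+|\varepsilon|)\}\le C,\qquad|Z(s)|\le Ce_n,\tag{S.5}$$

$$|(P_n-P)\{K(s,S)HK(S,y)\}|\le Ce_n\varphi(s-y).\tag{S.6}$$

*Moreover, let $\mathsf N=\mathsf N_n$ be deterministic seminorms on $\mathbb S$ with $\mathsf N\le C\|\cdot\|_a$. Almost surely for all large $n$,*

$$\left|\mathsf N(Z)-\{E\mathsf N(Z)^2\}^{1/2}\right|\le C(\log n/n)^{1/2}+o\{(nb^2)^{-1/2}\}.\tag{S.7}$$

*Proof.* Under (C4)(a), set $\nu=4$. In both cases of (C4), the Borel–Cantelli lemma gives $\max_{i\le n}|\varepsilon_i|\le n^{1/\nu}$ for all large $n$, almost surely.

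Let $f$ be a function of one observation with $|f|\le C\varphi(s-S)(1+|\varepsilon|)$. Under (C4)(a), $P|f|^j\le j!\,C^jb^{-2(j-1)}$ for $j\ge2$. For any fixed $l$, Bernstein's inequality then gives $|(P_n-P)f|\le C_le_n$ outside an event of probability $2n^{-l}$. Under (C4)(b), the same conclusion holds for $f1\{|\varepsilon|\le M_n\}$, which has variance at most $Cb^{-2}$ and is bounded by $CM_nb^{-2}$. This truncation changes the mean by at most $Cn^{-1+1/\nu}\le Ce_n$.

By Lemma 4, the summands in (S.5) have this envelope. So do the entries of $K(s,S)HK(S,y)/\varphi(s-y)$. Apply a union bound with $s$ and $y$ ranging over the $O(N)$ domain points of $\triangle$, and use $N\le n^C$ and the Borel–Cantelli lemma. A polynomial on a triangle is bounded by a constant times its largest absolute value at the domain points. Also, $\varphi$ changes by a bounded factor over distances of at most $2h$. These two facts extend (S.5) and (S.6) to all $s,y$.

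For (S.7) we use Talagrand's inequality in the following form (Bousquet 2002; Klein and Rio 2005). Let $\xi_i'$ be iid centered vectors with $\mathsf N(\xi_i')\le M$. Suppose that $E\Lambda(\xi_i')^2\le\sigma_0^2$ for every linear functional $\Lambda$ with $|\Lambda|\le\mathsf N$. Then $W=\mathsf N(\sum_{i\le n}\xi_i')$ satisfies, for $x>0$ and with probability at least $1-2e^{-x}$,

$$|W-EW|\le C\left[\{(n\sigma_0^2+M\,EW)x\}^{1/2}+Mx\right].$$

We have

$$\|\xi\|_a\le Cb^{-1}(1+|\varepsilon|),\qquad P\,a(\xi,v)^2=P\{q^*X^\top v(S)\}^2\le C\|v\|_a^2.\tag{S.8}$$

Let $\xi_i'$ be the centered version of $\xi_i1\{|\varepsilon_i|\le n^{1/\nu}\}$, and let $Z'$ be their average. By (S.8), we may take $M=Cn^{1/\nu}/b$ and $\sigma_0=C$, and $EW\le Cn^{1/2}/b$. With $x=2\log n$, the resulting bound on $|W-EW|/n$ has the form of the right side of (S.7), because $n^{1/\nu-1/2}\log n\to0$. Integrating the tail bounds the standard deviation of $W/n$ in the same way. This proves (S.7) for $Z'$.

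Finally, $E\|Z-Z'\|_a^2\le C(nb^2)^{-1}n^{2/\nu-1}$. Once no observation is truncated, we also have $\|Z-Z'\|_a\le Cb^{-1}n^{1/\nu-1}$. Both differences are negligible in (S.7). ∎

*Proof of Theorem 1.* We work on the almost sure event of Lemma 6, with $n$ large. Let $\Psi(v)\in\mathbb S$ be the gradient, with respect to $a$, of (4) divided by $n$. Then $\Psi(\beta^*)=Z+m$, and

$$\Psi(\beta^*+u)=Z+m-(I+\mathcal T+\mathcal D_u)u,\tag{S.9}$$

where

$$\mathcal Tv=(P_n-P)\{K(\cdot,S)Hv(S)\},\qquad\mathcal D_uv=P_n\{K(\cdot,S)H_uv(S)\},$$

$$H_u=\left[q_2(\eta^0,Y)-\int_0^1q_2\{X^\top(\beta^*+tu)(S),Y\}\,dt\right]XX^\top.$$

We first bound operator norms on $(\mathbb S,\|\cdot\|_\infty)$. By (S.5), $\|\mathcal T\|_\infty\le C$. Let $J_n(s,y)$ be the matrix inside the absolute value in (S.6). Treating $J_n$ as a fixed function, linearity gives

$$(\mathcal T^2v)(s)=(P_n-P)\{J_n(s,S)Hv(S)\}.$$

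Hence (S.5) and (S.6) imply $\|\mathcal T^2\|_\infty\le Ce_n\to0$. It follows that $(I+\mathcal T)^{-1}=(I-\mathcal T)(I-\mathcal T^2)^{-1}$ has norm at most a constant $C_1$.

By Lemmas 5 and 6, $\|Z+m\|_\infty\le\varrho_n:=C(e_n+\alpha_\infty+\tau b^{-2})$. Here $\varrho_n\to0$, since $\tau b^{-2}\le b^2$. On the ball $\|u\|_\infty\le2C_1\varrho_n$, assumption (C3) and (S.2) give $|H_u|\le o(1)(1+|\varepsilon|)$ uniformly. By (S.5), $\|\mathcal D_u\|_\infty=o(1)$ uniformly on this ball.

The continuous map $u\mapsto(I+\mathcal T)^{-1}(Z+m-\mathcal D_uu)$ therefore sends the ball into itself. By Brouwer's theorem it has a fixed point $u$. By (S.9) and concavity, $\widehat\beta=\beta^*+u$ maximizes (4). Together with (S.2), this proves the uniform bound.

The operators $\mathcal T$ and $\mathcal D_u$ are self-adjoint for $a$. Their $a$-norms thus equal their spectral radii, which are at most $\|\mathcal T^2\|_\infty^{1/2}$ and $\|\mathcal D_u\|_\infty$. Both tend to zero, so (S.9) gives

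$$\|\widehat\beta-\beta^*-Z-m\|_a=o(1)\|Z+m\|_a.\tag{S.10}$$

The same argument, with the integral in $H_u$ replaced by its integrand at $t=1$, shows that the derivative of $\Psi$ at $\widehat\beta$ is $-I+o(1)$. A concave function with a negative definite Hessian at a maximizer has no other maximizer.

By (S.8), $E\|Z\|_a^2\le C/(nb^2)$. Hence (S.7) and Lemma 5 give

$$\|Z+m\|_a\le C\{R_n+(\log n/n)^{1/2}\}.\tag{S.11}$$

The $L_2$ bound follows from (S.2), (S.10) and (S.11). ∎

### S.4. Proof of Theorem 2

Let $k$ and $\Gamma$ be as in (C9). Near a point of $\Gamma$, the complement of $\Omega$ may be an arbitrarily thin crack. In logarithmic coordinates, however, the domain always omits a whole disc, and this allows a radial barrier function to be used.

**Lemma 7.** *For all large $n$ and every $z\in\Gamma$, the following functions exist.*

*(i) A function $\psi\in W^{3,\infty}(\Omega)$ that vanishes outside $B(z,b)$, with $\|\nabla^j\psi\|_\infty\le Cb^{-j}$ for $0\le j\le3$ and $\mathcal E(\beta_k,\psi)\ge c$.*

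*(ii) A spline $\psi\in\mathbb S_d^r(\triangle)$ supported on a triangle containing $z$, with $\|\nabla^j\psi\|_\infty\le Ch^{-j}$ for $0\le j\le2$ and $\mathcal E(\beta_k,\psi)\ge c$.*

*Proof.* Put $Q=\nabla^2\beta_k(z)$. After a change of sign, we may assume that its eigenvalues lie in $[c,C]$.

(i) Let $t=c_1b$, with $c_1$ a small constant. Choose $s_0$ in the interior of a triangle containing $z$, with $|s_0-z|<t$. Let $\gamma$ be its path and put $y=\gamma(t)$, so that $\kappa t\le|y-z|\le2t$. Let $U$ be the component of $\Omega\cap B(z,\kappa b/3)$ that contains $y$. For small $c_1$, it contains $s_0$ and $B(y,\kappa t)$.

We first show that the Hessian is nearly constant on $U$. By (C8), each point of $U$ is joined in $\Omega$, by a path of length at most $b$, to a point of $B(z,2b)$ at which $\delta\ge\kappa b$. Such points are covered by a bounded number of discs of radius $\kappa b$ contained in $\Omega$. Thus $U$ is covered by a bounded number of open balls of radius $2b$ in the path metric of $\Omega$. Since $U$ is connected, its diameter in that metric is at most $Cb$. As $s_0\in U$, assumption (C1) gives

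$$|\nabla^2\beta_k-Q|\le Cb\quad\text{on }U.\tag{S.12}$$

The boundary curve through $z$ leaves $B(z,\kappa b/3)$. Therefore every closed curve in $U$ has winding number zero about $z$. Identify $\mathbb R^2$ with $\mathbb C$ and put $\zeta(s)=Q^{-1/2}(s-z)$. There is a continuous branch

$$w(s)=\log\{\zeta(s)/\zeta(y)\},\qquad s\in U,\qquad w(y)=0.$$

Since $B(y,\kappa t)\subset U$ and $|y-z|\le 2t$, the image $w(U)$ contains $B(0,c_2)$, for a constant $c_2\le1/2$ that does not depend on $c_1$. The map $s\mapsto e^{w(s)}$ is injective. Hence $w$ is injective and $w(U)$ is disjoint from $B(2\pi{\rm i},c_2)$.

Fix an integer $l\ge49/c_2^2$ and put $\Phi(w)=(49-|w-2\pi{\rm i}|^2)_+^l$. Its Laplacian is

$$\Delta\Phi(w)=4l\,(49-|w-2\pi{\rm i}|^2)_+^{l-2}\,(l|w-2\pi{\rm i}|^2-49).$$

This is nonnegative on $w(U)$. It is bounded below by a positive constant on $B(0,c_2)$, because $2\pi+1/2<7$.

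Set $\psi=\Phi\circ w$ on $U$ and $\psi=0$ elsewhere in $\Omega$. Where $\psi\ne0$ we have $|{\rm Re}\,w|<7$, and so $ct\le|s-z|\le Ct$. Choose $c_1$ so that $Ct\le\kappa b/4$. Then $\psi$ vanishes near $\Omega\cap\partial U$, so it belongs to $W^{3,\infty}(\Omega)$ and has the stated bounds. Since $Q:\nabla_s^2=\Delta_\zeta$ and $w$ is conformal in $\zeta$,

$$\int_\Omega Q:\nabla^2\psi=(\det Q)^{1/2}\int_{w(U)}\Delta\Phi\ge c.$$

By (S.12), $\mathcal E(\beta_k,\psi)\ge c-Cb$, and $b\to0$.

(ii) Let $e$ be a boundary edge containing $z$, with outer unit normal $\mathbf n$, and let $T$ be its triangle. Let $u_1,u_2,u_3$ be the barycentric coordinates of $T$, with $u_1=0$ on $e$. Put $\psi=-u_1(u_2u_3)^{r+1}$ on $T$ and $\psi=0$ elsewhere. The degree is $2r+3\le d$, and all derivatives up to order $r$ vanish on the other two edges. Thus $\psi\in\mathbb S_d^r(\triangle)$. By the divergence theorem,

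$$\int_TQ:\nabla^2\psi=(\mathbf n^\top Q\mathbf n)\,|\nabla u_1|\int_e(u_2u_3)^{r+1}\ge c.$$

Replacing $Q$ by $\nabla^2\beta_k$ changes this integral by $O(h)$. ∎

**Lemma 8.** *For all large $n$, $\alpha_2+\|m\|\ge c\tau b^{-2}A(b)^{1/2}$.*

*Proof.* Write $A=A(b)$, and let $z_1,\ldots,z_J$ be a maximal $3b$-separated subset of $\Gamma$. The discs $B(z_j,4b)$ cover the $b$-neighborhood of $\Gamma$, and the sets $\Omega\cap B(z_j,b)$ are disjoint subsets of $\Omega_b$. By (C9) and Lemma 1(iii), $Jb^2\asymp A$.

Apply (S.4) to the element of $\mathbb S$ whose only nonzero component is a spline $\phi$ in position $k$. This gives

$$\tau_k\mathcal E(\beta_k^*,\phi)\le C(\alpha_2+\|m\|)\|\phi\|+\tau_k|\mathcal E(m_k,\phi)|.\tag{S.13}$$

Let $\theta\in(0,1)$ be a constant, to be fixed in the first case below.

*Case 1: $h\le\theta b$.* Here $\tau=b^4$ and $\tau_k\asymp b^4$. The constants $c,C$ in this case do not depend on $\theta$. Let $\psi$ be the sum of the functions of Lemma 7(i) at $z_1,\ldots,z_J$, and put $\phi=\Pi\psi$. Both functions vanish outside a set of area at most $CA$. By Lemma 3,

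$$\|\phi\|\le CA^{1/2},\qquad\|\nabla^2(\phi-\psi)\|\le Ch\|\nabla^3\psi\|\le C\theta b^{-2}A^{1/2}.\tag{S.14}$$

Lemma 7(i), (S.2) and (S.14) give

$$\mathcal E(\beta_k^*,\phi)=\mathcal E(\beta_k,\psi)+\mathcal E(\beta_k^*-\beta_k,\psi)+\mathcal E(\beta_k^*,\phi-\psi)\ge(c-Ch-C\theta)b^{-2}A.$$

By Lemma 1(iv),

$$\|\nabla^2\psi\|_{\Omega_{\theta b}}+\theta b\|\nabla^3\psi\|\le C\theta^\iota b^{-2}A^{1/2}.$$

Apply Lemma 2 with $f=\psi$, $v=m_k$ and $t=\theta b$, and then use (S.14) and Lemma 5. We obtain

$$b^4|\mathcal E(m_k,\phi)|\le C\theta^\iota A^{1/2}\left(b^2\|\nabla^2m\|+\theta^{-2}\|m\|\right)\le C\theta^\iota A^{1/2}\left(\alpha_2+b^2A^{1/2}+\theta^{-2}\|m\|\right).$$

Substitution into (S.13) yields

$$(c-Ch-C\theta^\iota)\,b^2A^{1/2}\le C\theta^{-2}(\alpha_2+\|m\|).$$

Fix $\theta$ so that $C\theta^\iota\le c/2$. Since $h\to0$ and $b^2=\tau b^{-2}$, the claim follows.

*Case 2: $h>\theta b$.* Let $\phi$ be the sum of the splines of Lemma 7(ii) at $z_1,\ldots,z_J$, whose supports are disjoint. Then $\|\phi\|\le CbJ^{1/2}$ and $\mathcal E(\beta_k^*,\phi)\ge(c-Ch)J$. Markov's inequality gives $\tau_k|\mathcal E(m_k,\phi)|\le C\theta^{-4}\|m\|\|\phi\|$. Thus (S.13) implies

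$$\alpha_2+\|m\|\ge c\tau J^{1/2}/b\ge c\tau b^{-2}A^{1/2}.\qquad∎$$

*Proof of Theorem 2.* Since $b^2\log n\to0$, we have $(\log n/n)^{1/2}=o\{(nb^2)^{-1/2}\}$. The upper bound therefore follows from Theorem 1.

By (C3), $\rho_1$ does not vanish, so ${\rm var}(q^*\mid X,S)\ge c$ when $S\in\Omega$. Using (C2), (C5) and Lemma 4,

$$nE\|Z\|^2\ge E\|\xi-E(\xi\mid X,S)\|^2\ge c\int_\Omega\int_\Omega|K|^2\ge cb^{-2}.$$

Then (S.7), with $\mathsf N=\|\cdot\|$, gives $\|Z\|\ge c(nb^2)^{-1/2}$ almost surely for all large $n$.

Next take $\mathsf N(v)=|\int_\Omega v^\top m|/\|m\|$, with $\mathsf N=0$ if $m=0$. By (S.8), $E\mathsf N(Z)^2\le C/n$. Hence (S.7) gives $|\int_\Omega Z^\top m|\le o(1)\|Z\|\|m\|$. It follows that $\|Z+m\|\ge c(\|Z\|+\|m\|)$, and Lemma 8 yields

$$\|Z+m\|+\alpha_2\ge cR_n.$$

By (S.2), (S.10) and (S.11),

$$\|\widehat\beta-\beta\|\ge\|Z+m\|-C\alpha_2-o(R_n).$$

Also $\|\widehat\beta-\beta\|\ge\alpha_2$, because $\widehat\beta\in\mathbb S$. Adding $C+1$ times this inequality to the previous one gives $(C+2)\|\widehat\beta-\beta\|\ge cR_n-o(R_n)$. ∎

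### S.5. Proofs of the Corollaries

*Proof of Corollary 1.* Here $b\asymp h$ and $N\asymp h^{-2}$, and (C8) holds as shown in Section 2.3. The $b$-neighborhoods of the boundary edges cover $\Omega_b$, and the interior of each triangle with a boundary edge lies in $\Omega_b$. Hence $A(b)\asymp N_\partial h^2$. Substitute these orders into (3). ∎

*Proof of Corollary 2.* The last term of (3) has order $\tau b^{-1-D/2}$. If $\tau\ge h^4$, this equals $b^{3-D/2}$, which dominates $\alpha_2=O(h^3)$. Balancing it with $(nb^2)^{-1/2}$ gives $b\asymp n^{-1/(8-D)}$ and proves (ii).

In (i), the first two terms of (3) are $O(h^{d+1})$. By Theorem 2, the stated rate holds if and only if $\tau b^{-1-D/2}=O(h^{d+1})$. This fails along any subsequence with $\tau\ge h^4$, where the left side is at least $h^{5/2}$. When $\tau<h^4$ we have $b=h$, and the condition becomes $\tau=O(h^{d+2+D/2})$. Since $nh^{d+2}\asymp n^{1/2}$, this is $\lambda_{\max}=O(n^{1/2}h^{D/2})$. ∎
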